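# A Short Proof of a Corrected Form of Hall's Law of the Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

**Summary.** The main theorem of Hall (1981), a law of the iterated logarithm for triangular arrays, is false as stated: we give an array which satisfies its hypotheses and has infinite upper limit. We prove the law after adding one hypothesis, a bound on the number of well separated kernels, and weakening Hall's growth condition. The proof uses the inequalities of Bernstein and Berry–Esseen and no strong approximation. The added hypothesis holds in all of Hall's applications, so his laws for kernel, trigonometric series and Legendre series density estimators follow in full, under weaker assumptions.

## 1. Introduction and Summary

Many estimators of a density $f$ at a point $x$ are averages

$$\hat f_n(x)=n^{-1}\sum_{i=1}^n K_{r(n)}(X_i)$$

over a random sample, with a kernel that changes with $n$. Hall [6] gave the exact almost sure size of $\hat f_n(x)-E\hat f_n(x)$ for three families of such estimators. He derived these results from a general law, his Theorem 1, which he approached through the strong approximation of Komlós, Major and Tusnády [8].

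That theorem cannot be proved in its printed form, because it is false. We know of no earlier record of this. Its hypotheses make neighbouring kernels close in mean square, but allow them to differ in so many directions that the small differences produce the largest fluctuations. Under Hall's hypotheses alone we prove that the lower bound holds, and that the upper bound holds outside a set of integers of density zero. We prove the full law under the further condition (4) below.

Pointwise laws for kernel estimators have since been obtained from functional laws for empirical processes by Deheuvels and Mason [2], Einmahl and Mason [3] and Arcones [1]. That theory gives functional conclusions and, under its own conditions, reaches narrower windows than ours. Entropy conditions are customary in it; see Mason [9]. Our aim is a short argument. For the upper bound we split the kernel into three terms and apply Bernstein's inequality to each. No Gaussian coupling, entropy integral or concentration inequality for empirical processes is needed.

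The ingredients are classical. The splitting is the first step of the usual chaining argument, and our observation is that here one step is enough. Maximal Bernstein inequalities are a standard route to upper bounds; see Kevei and Mason [7]. The lower bound follows the independent increments scheme, as in [6], combined with the idea of using the remainder in the central limit theorem, for which see Petrov [10].

Section 2 contains the corrected theorem and its proof, and Section 3 the counterexample. Sections 4–6 recover Theorems 2–4 of [6]. We write $C$ for a positive constant whose value may change, $[u]$ for the integer part of $u$, and $\Phi$ for the standard normal distribution function.

## 2. The Corrected Law for Triangular Arrays

Let $X,X_1,X_2,\ldots$ be independent and identically distributed, and let $K_{r(n)}$, $n\ge1$, be bounded measurable functions. For a function $g$ write

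$$\|g\|=(Eg^2(X))^{1/2},\qquad S_n(g)=\sum_{i=1}^n g(X_i).$$

Put $g_n=K_{r(n)}-EK_{r(n)}(X)$ and

$$S_n=S_n(g_n),\qquad \sigma_n=\|g_n\|,\qquad b_n=\sup|g_n|,\qquad \phi(n)=(2n\sigma_n^2\log\log n)^{1/2}.$$

We suppose $\sigma_n>0$ for large $n$. The law in question is

$$\limsup_{n\to\infty}\ \pm S_n/\phi(n)=1\quad\text{a.s.}\tag{1}$$

Theorem 1 of [6] asserts (1) for functions $K_{r(n)}$ on an interval, of total variation $V_n$, provided that

$$V_n(\log n)^2/\phi(n)\to0,\tag{H1}$$

$$Eg_m(X)g_n(X)/\sigma_n^2\to1\quad\text{whenever } m,n\to\infty \text{ with } m/n\to1.\tag{H2}$$

We work instead with

$$b_n\log n/\phi(n)\to0,\tag{2}$$

$$\|g_m-g_n\|/\sigma_n\to0\quad\text{whenever } m,n\to\infty \text{ with } m/n\to1.\tag{3}$$

Since $b_n\le V_n$, (H1) implies (2). Conditions (H2) and (3) are equivalent. Indeed, interchanging $m$ and $n$ in (H2) gives $\sigma_m/\sigma_n\to1$, and (3) follows on expanding the square. The converse follows from the Cauchy–Schwarz inequality.

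Call a subfamily of $\{g_n:N/2\le n\le N\}$ *separated* if $\|g-g'\|>\sigma_N(\log N)^{-1/2}$ for any two of its members, and let $M(N)$ be the largest size of such a subfamily. The added condition is that, for some constant $A\ge0$,

$$M(N)\le(\log N)^A\quad\text{for all large }N.\tag{4}$$

**Theorem 1.** *If (2), (3) and (4) hold, then so does (1). If only (2) and (3) hold, then with probability one $\limsup\pm S_n/\phi(n)\ge1$, and for every $\varepsilon>0$ the set $\{n:|S_n|>(1+\varepsilon)\phi(n)\}$ has asymptotic density zero.*

In applications the smoothing parameter is a positive sequence $a(n)$ such that

$$a(p)/a(n)\to1\quad\text{whenever } p,n\to\infty\text{ with }p/n\to1.\tag{5}$$

Such a sequence satisfies $a(n)\le Ca(N)$ for $N/2\le n\le N$, because one can pass from $N$ to $n$ in a bounded number of steps, each changing $a$ by a factor of at most 2 when $N$ is large.

Both examples in Section 2 of [6] are covered. A fixed bounded kernel has $M(N)=1$. Next let $X$ be uniform on $(0,1)$, let $K_r$ be the indicator of $(0,r]$, and let $r(n)\to0$ satisfy (5). Then $\sigma_n^2\sim r(n)$ and $\|g_m-g_n\|^2\le|r(m)-r(n)|$. So (3) holds, $M(N)=O(\log N)$, and (1) follows if $(\log n)^2/(nr(n)\log\log n)\to0$.

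*Proof of Theorem 1.* We use two classical inequalities for a function $g$ with $Eg(X)=0$ and $|g|\le b$. The first is the Berry–Esseen bound [5, Section XVI.5]: if $\|g\|>0$, then with an absolute constant $C$,

$$\sup_u\big|P(S_n(g)>u\|g\|n^{1/2})-(1-\Phi(u))\big|\le Cb/(\|g\|n^{1/2}).\tag{6}$$

The second is Bernstein's inequality in maximal form.

**Lemma 1.** *If $Eg(X)=0$, $|g|\le b$ and $\|g\|\le s$, where $b,s>0$, then for $u>0$,*

$$P\Big(\max_{n\le N}|S_n(g)|>u\Big)\le2\exp\Big(-\frac{u^2}{2Ns^2+2bu}\Big).$$

To see this, expand the exponential to get $Ee^{\pm\lambda g(X)}\le\exp\{\lambda^2s^2/(2-2\lambda b)\}$ for $0<\lambda<1/b$. Then apply Doob's inequality to the submartingales $e^{\pm\lambda S_n(g)}$ with $\lambda=u/(Ns^2+bu)$.

*The upper bound.* Fix $\varepsilon>0$ and put $\delta=\varepsilon(A+2)^{-1/2}$. For $1<\rho<2$ let $N=N_k=[\rho^k]$, and let $B_k$ be the set of integers in $(N_{k-1},N_k]$. By (3) we can take $\rho$ so near 1 that, for large $k$ and all $n\in B_k$,

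$$\|g_n-g_N\|\le\delta\sigma_N,\qquad(1+\varepsilon)^{-1}\le\phi(n)/\phi(N)\le1+\varepsilon.$$

By (2) there are $\beta_k\to0$ such that the functions $g_n$, $n\in B_k$, and all their differences are bounded by $\beta_k\phi(N)/\log N$. If $g$ is one of these functions or differences and $\|g\|\le\theta\sigma_N$, Lemma 1 gives

$$P\Big(\max_{n\le N}|S_n(g)|>t\phi(N)\Big)\le2\exp\Big(-\frac{t^2}{\theta^2/\log\log N+2t\beta_k/\log N}\Big).\tag{7}$$

For fixed $t$ and $\theta$ the right side is $k^{-t^2/\theta^2+o(1)}$. For fixed $t$ and $\theta=(\log N)^{-1/2}$ the denominator is $o(1/\log N)$, so the right side is eventually less than $N^{-2}$.

Choose a maximal separated subfamily of $\{g_n:n\in B_k\}$. By (4) it has $O(k^A)$ members. By maximality, each $g_n$ with $n\in B_k$ is within $\sigma_N(\log N)^{-1/2}$ of some member $g_n^*$. Write

$$g_n=g_N+(g_n^*-g_N)+(g_n-g_n^*),$$

and apply (7) to every function that occurs as one of the three terms:

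| Term | Number of functions | $\theta$ | $t$ | Bound on total probability |
|---|---|---|---|---|
| $g_N$ | $1$ | $1$ | $1+\varepsilon$ | $k^{-(1+\varepsilon)^2+o(1)}$ |
| $g_n^*-g_N$ | $O(k^A)$ | $\delta$ | $\varepsilon$ | $k^{-2+o(1)}$ |
| $g_n-g_n^*$ | at most $N$ | $(\log N)^{-1/2}$ | $\varepsilon$ | $1/N$ |

Each entry of the last column is summable in $k$. By the Borel–Cantelli lemma, almost surely for all large $k$ and all $n\in B_k$,

$$|S_n|\le(1+3\varepsilon)\phi(N)\le(1+3\varepsilon)(1+\varepsilon)\phi(n).$$

Hence $\limsup|S_n|/\phi(n)\le1$ a.s.

*The lower bound.* Only (2) is used here. Now take $N=N_k=(k!)^2$ and $L=N_{k-1}=N/k^2$, so that $\log N\sim2k\log k$ and $\log\log N\sim\log k$. The variables $\Delta_k=S_N(g_N)-S_L(g_N)$ are independent. By (2),

$$b_N/(\sigma_N(N-L)^{1/2})=o\big((\log\log N)^{1/2}/\log N\big)=o(1/k).$$

Since $1-\Phi(u)=\exp\{-(1+o(1))u^2/2\}$ as $u\to\infty$, inequality (6) gives, for $0<a<1$,

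$$P(\Delta_k>a\phi(N))\ge k^{-a^2+o(1)}-o(1/k).$$

The sum over $k$ diverges, so almost surely $\Delta_k>a\phi(N)$ infinitely often. By Chebyshev's inequality $P(|S_L(g_N)|>\varepsilon\phi(N))=O(k^{-2})$ for each $\varepsilon>0$, so $S_L(g_N)/\phi(N)\to0$ a.s. Therefore $\limsup S_n/\phi(n)\ge1$ a.s. The same applies to $-S_n$, and (1) is proved.

*The upper bound without (4).* Return to the blocks $B_k$, taking $A=0$ in the definition of $\delta$. Let $Z_k$ be the proportion of $n\in B_k$ for which $|S_n(g_n-g_N)|>\varepsilon\phi(N)$. By (7), $EZ_k\le k^{-2+o(1)}$, so $Z_k\to0$ a.s. As $N_k/N_{k-1}$ is bounded, these exceptional $n$ form a set of density zero. For all other large $n$, the first row of the table gives $|S_n|\le(1+2\varepsilon)(1+\varepsilon)\phi(n)$. Let $\varepsilon\to0$ along a sequence to finish the proof. ∎

## 3. A Counterexample

**Theorem 2.** *Let $X$ be uniform on $(0,1)$. Let $r(n)$ be a nondecreasing sequence of positive integers with*

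$$r(n+1)\le r(n)+1,\qquad r(n)=O(n^{1/4}),\qquad\log r(n)/\log\log n\to\infty;$$

*for example, $r(n)=[n^{1/4}]$. There are step functions $K_1,K_2,\ldots$ for which (H1) and (H2) hold, but $\limsup S_n/\phi(n)=\infty$ a.s.*

Here $M(N)\le r(N)$. So condition (4) cannot be omitted, nor even relaxed to $M(N)\le(\log N)^{\log\log\log N}$.

The faulty step in [6] is the inequality numbered (6) there. It bounds a probability conditional on a crossing somewhere in a block by probabilities conditional on the value of a single term. A first passage decomposition would justify this for a Markov sequence. The Gaussian sequence concerned need not be Markov when the kernel changes with $n$.

*Proof.* Let $d_1(y),d_2(y),\ldots$ be the binary digits of $y$, with terminating expansions for dyadic rationals. For $j=\sum_{l\ge1}j_l2^{l-1}\ge1$ with $j_l\in\{0,1\}$, the $j$th Walsh function is

$$w_j(y)=(-1)^{\sum_l j_ld_l(y)}.$$

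It is a step function with at most $2j$ steps, so its variation is at most $4j$. For $i\ne j$ the variables $w_i(X)$ and $w_j(X)$ are uncorrelated symmetric signs, and hence independent. It follows that the random walks $\{S_n(w_i)\}_{n\ge1}$ and $\{S_n(w_j)\}_{n\ge1}$ are independent.

For large $j$ let $n_j$ be the first $n$ with $r(n)=j$, and put

$$\delta_j=(\log\log n_j/\log j)^{1/4},\qquad K_j=w_1+\delta_jw_j.$$

For the finitely many other $j$ put $K_j=w_1$. By hypothesis $\delta_j\to0$, so $Eg_m(X)g_n(X)\to1$ as $m,n\to\infty$ in any manner. This gives (H2) and $\sigma_n\to1$. Since $V_n=O(n^{1/4})$, (H1) holds as well.

The events $E_j=\{S_{n_j}(w_j)>(n_j\log j)^{1/2}\}$ are pairwise independent. As $n_j^{-1/2}=O(j^{-2})$, inequality (6) gives

$$P(E_j)=1-\Phi((\log j)^{1/2})+O(j^{-2})=j^{-1/2+o(1)}.$$

Pairwise independent events whose probabilities have infinite sum occur infinitely often with probability one (Erdős and Rényi [4]). On $E_j$,

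$$\delta_jS_{n_j}(w_j)>\delta_j^{-1}(n_j\log\log n_j)^{1/2}.$$

On the other hand, $S_n(w_1)=O((n\log\log n)^{1/2})$ a.s., by Theorem 1 for a fixed kernel. Since $\delta_j^{-1}\to\infty$, the result follows. ∎

## 4. Kernel Estimators

From now on $X$ is real, with distribution function $F$. Let $K$ be of bounded variation on the line, with $zK(z)$ bounded. Then $\int K^2<\infty$, and we assume, as is tacit in [6], that $\int K^2>0$. Put

$$K_h(y)=K((x-y)/h),\qquad\hat f_n(x)=(nh)^{-1}\sum_{i=1}^nK_h(X_i).$$

**Theorem 3.** *Suppose $F'(x)=f(x)>0$ exists at the point $x$. If $h=h(n)\to0$ satisfies (5) and*

$$(\log n)^2/(nh\log\log n)\to0,\tag{8}$$

*then*

$$\limsup_{n\to\infty}\pm\{\hat f_n(x)-E\hat f_n(x)\}\Big(\frac{nh}{2\log\log n}\Big)^{1/2}=\Big(f(x)\int K^2\Big)^{1/2}\quad\text{a.s.}$$

This contains Theorem 2 of [6], which has $(\log n)^4$ in (8) and also requires $F$ to be Lipschitz near $x$.

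*Proof.* We have $|K(z)|\le C\min(1,1/|z|)$. Differentiability at $x$ gives $P(|X-x|\le u)\le Cu$ for all $u>0$. Hence for small $h$,

$$E\min(1,h/|X-x|)\le\int_0^1\min(1,Ch/t)\,dt\le Ch\log(1/h).\tag{9}$$

In particular $EK_h(X)=o(h^{1/2})$.

Let $Q$ be the quantile function of $F$, and $u_0=F(x)$. Then $Q(u_0)=x$ and $Q'(u_0)=1/f(x)$. Since $Q$ is monotone, it follows that $|Q(u)-x|\ge|u-u_0|/C$ on $(0,1)$. Let $h,h'\to0$ with $h'/h\to1$. We have

$$h^{-1}EK_h(X)K_{h'}(X)=\int K\Big(\frac{x-Q(u_0+hv)}{h}\Big)K\Big(\frac{x-Q(u_0+hv)}{h'}\Big)\,dv,$$

the integral being over $0<u_0+hv<1$. The integrand is bounded in modulus by $C\min(1,v^{-2})$. It tends to $K^2(-v/f(x))$ for all but countably many $v$, since $K$ has at most countably many discontinuities. So the integral tends to $f(x)\int K^2$. This proves $\sigma_n^2\sim hf(x)\int K^2$ and (H2), and hence (3). As $b_n\le C$, (2) follows from (8).

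To check (4), let $h=h(N)$, and let $h_1<\dots<h_M\le Ch$ be the windows of a separated family. For each $y$ the points $(x-y)/h_j$ are monotone in $j$. Thus $\sum_j|K_{h_{j+1}}(y)-K_{h_j}(y)|$ is at most the variation of $K$, while each summand is at most $C\min(1,h/|y-x|)$. By (9),

$$(M-1)\frac{\sigma_N^2}{\log N}\le\sum_{j<M}E\{K_{h_{j+1}}(X)-K_{h_j}(X)\}^2\le Ch\log(1/h).$$

By (8), $1/h\le N$ for large $N$. Therefore $M(N)=O((\log N)^2)$, and Theorem 1 applies. ∎

## 5. Trigonometric Series Estimators

In this section and the next, $X$ takes values in a bounded open interval $J$ containing $x$, and

$$\hat f_n(x)=n^{-1}\sum_{i=1}^nK_m(X_i).$$

We make the following *standing assumptions*. In a neighbourhood of $x$ the distribution has a density $f$, continuous at $x$, with $f(x)>0$. The integers $m=m(n)\to\infty$ satisfy (5) and

$$m(\log n)^2/(n\log\log n)\to0.\tag{10}$$

The Dirichlet and Fejér kernels are

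$$D_m(z)=\frac1{2\pi}\sum_{|j|\le m}e^{ijz},\qquad G_m(z)=\frac1{2\pi}\sum_{|j|\le m}\Big(1-\frac{|j|}{m+1}\Big)e^{ijz}.$$

On $J=(-\pi,\pi)$ the Fourier estimator has $K_m(y)=D_m(x-y)$, and the Fejér estimator has $K_m(y)=G_m(x-y)$. On $J=(0,\pi)$ the cosine estimator has

$$K_m(y)=\pi^{-1}\Big(1+2\sum_{j=1}^m\cos jx\cos jy\Big)=D_m(x-y)+D_m(x+y).$$

**Theorem 4.** *Under the standing assumptions,*

$$\limsup_{n\to\infty}\pm\{\hat f_n(x)-E\hat f_n(x)\}\Big(\frac{n}{2m\log\log n}\Big)^{1/2}=(cf(x))^{1/2}\quad\text{a.s.},\tag{11}$$

*where $c=1/\pi$ for the Fourier and cosine estimators, and $c=1/(3\pi)$ for the Fejér estimator.*

This contains Theorem 3 of [6], where the power of $\log n$ in (10) is 6 for the Fourier and cosine estimators and 4 for the Fejér estimator. The assumption made there, that $F'$ exists near $x$ and is continuous at $x$, makes $F$ Lipschitz near $x$ with density $F'$.

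The following lemma serves for all the series estimators.

**Lemma 2.** *Under the standing assumptions, (11) holds for any measurable kernels on $J$ such that*

(a) *$\sup_J|K_m|=O(m)$ and $\int_JK_m^2\,dy\sim cm$, with $c>0$;*

(b) *$\int_J(K_p-K_q)^2\,dy\le C(p-q)$ for $p>q$;*

(c) *for each $\eta>0$, the integrals of $K_m^2$ over $\{y\in J:|y-x|>\eta\}$ with respect to $dy$ and $dF(y)$ are $O(m^{1/2})$.*

*Proof.* Split $J$ at $|y-x|=\eta$, with $\eta$ arbitrarily small. Conditions (a) and (c) and the continuity of $f$ at $x$ give $EK_m^2(X)\sim cf(x)m$. By the Cauchy–Schwarz inequality,

$$|EK_m(X)|\le\{P(|X-x|\le\eta)EK_m^2(X)\}^{1/2}+O(m^{1/4}),$$

so $EK_m(X)=o(m^{1/2})$. Thus $\sigma_n^2\sim cf(x)m$, and (2) follows from (a) and (10).

Since $f$ is bounded near $x$, (b) and (c) give, for integers $p>q$,

$$E\{K_p(X)-K_q(X)\}^2\le C(p-q)+Cp^{1/2}\le C\{p(p-q)\}^{1/2}.$$

With (5) this yields (3). The indices of a separated family are at most $Cm(N)$, and the same bound shows that any two of them differ by at least $m(N)/(C(\log N)^2)$. Hence $M(N)=O((\log N)^2)$, and Theorem 1 applies. ∎

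*Proof of Theorem 4.* Summing the geometric series gives $|D_m(z)|\le C\min(m+1,1/|\sin(z/2)|)$. The same bound holds for $G_m$, which is the average of $D_0,\ldots,D_m$. This gives (c) and the first part of (a) in all three cases. By orthogonality, $\int_JK_m^2\,dy$ equals

$$\frac{2m+1}{2\pi},\qquad\frac1{2\pi}\sum_{|j|\le m}\Big(1-\frac{|j|}{m+1}\Big)^2,\qquad\frac1\pi\Big(1+2\sum_{j=1}^m\cos^2jx\Big)$$

in the Fourier, Fejér and cosine cases. These are asymptotic to $m/\pi$, $m/(3\pi)$ and $m/\pi$ respectively.

Orthogonality also gives (b). In the Fourier and cosine cases $K_p-K_q$ has at most $2(p-q)$ nonzero coefficients, all bounded by a constant. In the Fejér case it has at most $2p+1$, each of modulus at most $(p-q)/(p+1)$. ∎

## 6. Legendre Series Estimators

Let $J=(-1,1)$, let $P_j$ be the Legendre polynomials, and put

$$\psi_j=(j+\tfrac12)^{1/2}P_j,\qquad K_m(y)=\sum_{j=0}^m\psi_j(x)\psi_j(y).$$

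**Theorem 5.** *If the standing assumptions of Section 5 hold and $E(1-X^2)^{-1/4}<\infty$, then (11) holds with $c=\pi^{-1}(1-x^2)^{-1/2}$.*

This contains Theorem 4 of [6], which requires $m^3(\log n)^4/(n\log\log n)\to0$ in place of (10), and also that $f$ be of bounded variation near $x$.

*Proof.* We use three classical facts from Szegő [11, Sections 3.2, 7.3 and 8.21]. For $j\ge1$ and $y\in J$,

$$|P_j(y)|\le\min\{1,\ j^{-1/2}(1-y^2)^{-1/4}\}.\tag{12}$$

For fixed $\theta\in(0,\pi)$, Laplace's formula is

$$P_j(\cos\theta)=\Big(\frac{2}{\pi j\sin\theta}\Big)^{1/2}\cos\{(j+\tfrac12)\theta-\pi/4\}+O(j^{-3/2}).\tag{13}$$

For $y\ne x$, the Christoffel–Darboux formula is

$$K_m(y)=\frac{m+1}{2}\cdot\frac{P_m(x)P_{m+1}(y)-P_{m+1}(x)P_m(y)}{y-x}.\tag{14}$$

The $\psi_j$ are orthonormal, so (13) gives $\int_JK_m^2\,dy=\sum_{j\le m}\psi_j^2(x)\sim cm$. By (12) the $\psi_j$ are uniformly bounded near $x$. This gives (b), and shows that $K_m=O(m)$ uniformly near $x$. For $|y-x|>\eta$, (12) and (14) give

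$$|K_m(y)|\le C\min\{m^{1/2},(1-y^2)^{-1/4}\},$$

where $C$ depends on $x$ and $\eta$. This completes (a). It also gives $K_m^2(y)\le Cm^{1/2}(1-y^2)^{-1/4}$ for such $y$, and hence (c). Lemma 2 now applies. ∎

## References

1. Arcones, M.A.: The law of the iterated logarithm for a triangular array of empirical processes. Electron. J. Probab. **2**, no. 5, 1–39 (1997)
2. Deheuvels, P., Mason, D.M.: Functional laws of the iterated logarithm for local empirical processes indexed by sets. Ann. Probab. **22**, 1619–1661 (1994)
3. Einmahl, U., Mason, D.M.: Gaussian approximation of local empirical processes indexed by functions. Probab. Theory Related Fields **107**, 283–311 (1997)
4. Erdős, P., Rényi, A.: On Cantor's series with convergent $\sum1/q_n$. Ann. Univ. Sci. Budapest. Eötvös Sect. Math. **2**, 93–109 (1959)
5. Feller, W.: An Introduction to Probability Theory and Its Applications, Volume II, 2nd ed. New York: Wiley 1971
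6. Hall, P.: Laws of the iterated logarithm for nonparametric density estimators. Z. Wahrscheinlichkeitstheorie verw. Gebiete **56**, 47–61 (1981)
7. Kevei, P., Mason, D.M.: A note on a maximal Bernstein inequality. Bernoulli **17**, 1054–1062 (2011)
8. Komlós, J., Major, P., Tusnády, G.: An approximation of partial sums of independent rv's, and the sample df, I. Z. Wahrscheinlichkeitstheorie verw. Gebiete **32**, 111–131 (1975)
9. Mason, D.M.: A uniform functional law of the logarithm for the local empirical process. Ann. Probab. **32**, 1391–1418 (2004)
10. Petrov, V.V.: On a relation between an estimate of the remainder in the central limit theorem and the law of iterated logarithm. Theory Probab. Appl. **11**, 454–458 (1966)
11. Szegő, G.: Orthogonal Polynomials, 4th ed. Amer. Math. Soc. Colloq. Publ. **23** (1975)
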